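\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,margin=2.3cm,includeheadfoot]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\title{Innovation Spectra of Weakly 2-Random Sequences\\
and the Automorphisms of the Sequential-Innovation Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\lesir}{\leq_{\mathrm{sir}}}
\newcommand{\eqsir}{\equiv_{\mathrm{sir}}}
\newcommand{\Dsir}{\mathcal D_{\mathrm{sir}}}
\newcommand{\Dtt}{\mathcal D_{tt}}
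\newcommand{\Qsir}{\mathcal Q}
\newcommand{\Spec}{\operatorname{Spec}_{\mathrm{inn}}}
\newcommand{\RI}{\mathrm{RI}}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\cls}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\maketitle

\begin{abstract}
The innovation spectrum of a binary sequence, introduced by Leshem, is the set
of Turing degrees of its prediction-error traces. We show that if $X$ is weakly
$2$-random and $Y$ is Martin-L\"of random, then the spectrum of $Y$ is contained
in that of $X$ exactly when a tail of $Y$ is a trace of $X$. It suffices to test
fifteen fixed finite-state traces of $Y$. Outside a null set, the same test works
with any given countable Borel equivalence relation in place of Turing
equivalence. We use this to determine the automorphism group of the
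sequential-innovation degrees: every automorphism fixes the truth-table spine
and acts by a shift on each reservoir-immune shift orbit. Modulo shifts, the
degrees are rigid and biinterpretable with second-order arithmetic without
parameters. In particular, Martin-L\"of randomness and Turing reducibility are
first-order definable from the ordering alone.
\end{abstract}

\section{Introduction}

A Turing degree does not record the order in which information arrives.
Sequential prediction depends on that order. Given a total computable predictor
$P:2^{<\omega}\to\{0,1\}$ and a computable schedule $s_0<s_1<\cdots$, the
corresponding \emph{trace} of a real $X$ is the sequence of errors
\[
        k\longmapsto X(s_k)+P(X\res s_k)\pmod 2 .
\]
Leshem \cite{Leshem} writes $Y\lesir X$ when $Y$ is a trace of $X$, and calls this
sequential-innovation reducibility (SIR). He shows that the SIR degrees $\Dsir$
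split into a \emph{spine}, which is a copy of the truth-table degrees $\Dtt$, and
a \emph{reservoir-immune} (RI) region, which contains the random degrees. He also
introduces the \emph{innovation spectrum}
\[
        \Spec(X)=\{\deg_T(Y):Y\lesir X\},
\]
an invariant of the SIR degree of $X$ that is not determined by its truth-table
degree.

The spectrum appears to discard a great deal. It is an unordered set, it does not
say which predictor or schedule produced a given degree, and each trace is known
only up to arbitrary computable recoding. Our first result is that, among weakly
$2$-random reals, it discards only a finite shift. Our second result uses the
first to determine the automorphisms of $\Dsir$ and its definable subsets.

We know of little earlier work on the first question. Leshem separates the
spectrum of a random real from that of its padded version. Greenberg, Turetsky,
and Westrick \cite{GTW} showed that two left-c.e.\ random reals, although Turing
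equivalent, can have halves of different Turing degrees. The second question has
a long history for other reducibilities. Slaman and Woodin \cite{SW} proved that
the Turing degrees are biinterpretable with second-order arithmetic if and only
if they are rigid, and rigidity was recently established in \cite{OpenAI}.
Anderson \cite{Anderson} proved that every automorphism of $\Dtt$ fixes a cone.
Adapting \cite{OpenAI}, Kjos-Hanssen \cite{KH26} proved that an automorphism of
$\Dtt$ induced by a Baire measurable function is trivial. We use this last
theorem. It does not settle the question for $\Dsir$, since an arbitrary
automorphism comes with no regularity, and one truth-table degree can contain
infinitely many RI shift orbits.

Let $\sigma$ be the left shift, and put $\sigma^{-k}X=0^kX$ for $k>0$. A real is
\emph{weakly $2$-random} if it lies in no null $\Pi^0_2$ class. Every $2$-random
real has this property, and it implies Martin-L\"of randomness \cite{DH}. The
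fifteen \emph{test traces} of a real are listed in Definition~\ref{def:tests}.
Their schedules are the residue classes modulo $3$, and their predictors read
only the last two bits.

\begin{theorem}[Main theorem: reconstruction, symmetry, and definability]
\label{thm:main}\leavevmode
\begin{enumerate}
\item Let $X$ be weakly $2$-random and let $Y$ be Martin-L\"of random. Then
\[
\begin{aligned}
\Spec(Y)\subseteq\Spec(X)&\iff \sigma^kY\lesir X\text{ for some }k\geq0,\\
\Spec(Y)=\Spec(X)&\iff Y\eqsir\sigma^kX\text{ for some }k\in\mathbb Z .
\end{aligned}
\]
The inclusion holds as soon as $\Spec(X)$ contains the degrees of the test
traces of $Y$.
\item For every countable Borel equivalence relation $\mathsf E$ on $2^\omega$
there is a conull set such that, for $X$ and $Y$ in this set, if every test trace
of $Y$ is $\mathsf E$-equivalent to a trace of $X$, then $\sigma^kY\lesir X$ for
some $k$.
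\item The automorphisms of $\Dsir$ are exactly the maps that fix the spine
pointwise and act on each RI shift orbit by some power of $\sigma$. Thus
$\operatorname{Aut}(\Dsir)$ is the direct product of $2^{\aleph_0}$ copies of
$\mathbb Z$.
\item The quotient of $\Dsir$ by shifts is rigid and biinterpretable with
second-order arithmetic without parameters. A set of SIR degrees is first-order
definable without parameters if and only if it is shift invariant and its union
is definable without parameters in second-order arithmetic.
\end{enumerate}
\end{theorem}

These are Theorems~\ref{thm:spectrum}, \ref{thm:borel}, \ref{thm:aut},
and~\ref{thm:biint}. All four rest on Theorem~\ref{thm:reconstruction}, which
turns measurable correspondences between finitely many traces into a computable
causal one. Its starting point is that conditioning on a trace of $X$ commutes
with conditioning on a prefix of $X$. Linear relations among the test traces then
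force each bit of $Y$ to be revealed all at once as $X$ is read, and a quadratic
relation forces these times to increase. These statements hold only up to a small
error. We remove the error by a masking argument, an idea taken from the
self-correction of linear functions by Blum, Luby, and Rubinfeld \cite{BLR}.

Section~\ref{sec:shifts} describes the shift orbits and, along the way, answers
the problem on RI reals posed in \cite[Section~6]{Leshem}.
Section~\ref{sec:reconstruction} proves the reconstruction theorem, and
Section~\ref{sec:spectrum} applies it to spectra. Section~\ref{sec:generic}
recovers the RI region from the spine. Section~\ref{sec:global} treats
automorphisms and definability.

\section{Schedules, shifts, and reservoir immunity}
\label{sec:shifts}

\subsection{Channels and shift classes}

Fair-coin measure is denoted by $\lambda$ and the cylinder of a string $\tau$ by
$[\tau]$. Bits and reals are added modulo $2$, and $\oplus$ always denotes
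interleaving. A \emph{channel} is the map sending a real to its trace for a fixed
computable predictor and schedule. A real $X$ is \emph{reservoir-immune}, written
$X\in\RI$, if $0^\omega$ is not a trace of $X$. We use the following facts from
\cite{Leshem}.
\begin{enumerate}[label=(L\arabic*)]
\item The relation $\lesir$ is a preorder that implies $\leq_{tt}$. When
reductions are composed, their schedules compose. A real is SIR equivalent to its
finite variants and to its traces on the full schedule.
\item If $X\notin\RI$, then $Y\lesir X$ if and only if $Y\leq_{tt}X$. Every
truth-table degree contains such an $X$. The non-RI degrees form the spine, which
we identify with $\Dtt$.
\item Every Martin-L\"of random $X$ is RI. If moreover $Y\lesir X$ and
$Y\equiv_TX$, then $Y\eqsir\sigma^kX$ for some $k\geq0$.
\end{enumerate}

\begin{definition}[Reducibility up to shift]
Write $Y\lesssim X$ if $\sigma^kY\lesir X$ for some $k\geq0$. Equivalently,
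\[
        Y(k)=X(s_k)+P(X\res s_k)\qquad\text{for all large }k,
\]
where $P$ and $s$ are computable and $s$ is eventually strictly increasing. We
call $s$ a \emph{schedule of $Y$ in $X$}. This relation is a preorder. We denote
its equivalence relation by $\sim$, the class of $X$ by $\cls X$, and the partial
order of classes by $\Qsir$.
\end{definition}

Note that $\sigma^kX\sim X$ for every $k\in\mathbb Z$, and that $\RI$ is closed
downward under $\lesssim$.

\subsection{Uniqueness of schedules}

\begin{lemma}[Unique schedules]
\label{lem:unique}
If $X\in\RI$, then any two schedules of $Y$ in $X$ agree from some point on.
\end{lemma}

\begin{proof}
Let $(P,s)$ and $(Q,t)$ be two reductions, and suppose that $s_k<t_k$ for
infinitely many $k$. For all large such $k$,
\[
        X(t_k)=X(s_k)+P(X\res s_k)+Q(X\res t_k).
\]
This predicts $X$ correctly on an infinite computable set, so $X\notin\RI$.
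\end{proof}

Hence for $Y\lesssim X\in\RI$ the \emph{delay}
$d=\lim_k(s_k-k)\in\mathbb Z\cup\{\infty\}$ is well defined. It is finite exactly
when the schedule has cofinite range.

\begin{proposition}[Delay and shifts]
\label{prop:delay}
Let $Y\lesssim X\in\RI$ with delay $d$.
\begin{enumerate}
\item For $i,j\in\mathbb Z$, we have $\sigma^iY\lesir\sigma^jX$ if and only if
$d\geq j-i$.
\item If $d<\infty$, then $Y\eqsir\sigma^dX$. If $d=\infty$, then
$X\not\lesssim Y$.
\end{enumerate}
\end{proposition}

\begin{proof}
Every schedule of $\sigma^iY$ in $\sigma^jX$ is eventually $k\mapsto s_{k+i}-j$.
A schedule that is strictly increasing on all of $\omega$ has $k$th term at least
$k$, so the condition in (i) is necessary. If it holds, schedule the finitely many
initial outputs at times $0,1,2,\dots$ and build their values into the predictor.

If $d<\infty$, then $Y$ is a finite variant of a full-schedule trace of
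$\sigma^dX$, and (L1) applies. If $d=\infty$ and $X\lesssim Y$, then composition
gives a schedule of $X$ in itself with coinfinite range, contrary to
Lemma~\ref{lem:unique}.
\end{proof}

Leshem proved an interval dichotomy and a no-join theorem for random reals, and
asked which parts extend to all RI reals. The order-theoretic parts extend. The
description of the two alternatives by Turing degree does not.

\begin{theorem}[RI interval dichotomy]
\label{thm:dichotomy}
Let $Y\lesir X\in\RI$. Either $Y\eqsir\sigma^kX$ for some $k\geq0$ and the closed
interval between their degrees consists of $k+1$ shifts, or the open interval
contains both a copy of $(\mathbb Q,<)$ and two incomparable degrees. The second
alternative can occur with $Y\equiv_{tt}X$. The even and odd halves of any RI real
are incomparable and have no join in $\Dsir$.
\end{theorem}

\begin{proof}
If the delay is finite, then every intermediate real also has finite delay in $X$,
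and Proposition~\ref{prop:delay} gives the first alternative. Otherwise the
schedule has coinfinite range $S$. For computable $S'\supseteq S$, let $X_{S'}$ be
the trace with the same predictor on $S'$. If $S'\subseteq S''$, then
$X_{S'}\lesir X_{S''}$. By Lemma~\ref{lem:unique}, such a reduction implies that
$S'\setminus S''$ is finite. This gives the second alternative.

A reduction of one half of $X$ to the other would give it a second schedule in
$X$. Every shift of $X$ bounds both halves, by Proposition~\ref{prop:delay}(i). A
join would therefore lie below $X$, with a schedule containing almost all even
and almost all odd numbers. It would be a shift of $X$, and so would not lie below
the next shift.

Finally, consider the closed set of reals in which each $X(4k)$ is the majority
of the next three bits. If a four-bit block begins with the empty string, $1$,
$11$, or $111$, then both values of its next bit are allowed. Hence every allowed
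string can be extended to make a given predictor err at any given sufficiently
late position. By the Baire category theorem the set contains an RI real.
Deleting the positions $4k$ gives a truth-table equivalent trace of infinite
delay.
\end{proof}

\begin{corollary}[Shift decomposition]
\label{cor:decomposition}\leavevmode
\begin{enumerate}
\item Each spine degree is a whole $\sim$-class. Each RI class is a shift orbit,
and its degrees form a chain of type $\mathbb Z$. Between distinct classes,
$\lesir$ and $\lesssim$ agree.
\item The spine is definable in $\Dsir$ and in $\Qsir$, and $\sim$ is definable
in $\Dsir$. The map $\cls U\mapsto\cls U^*=\deg_{tt}(U)$ is definable in $\Qsir$.
No parameters are needed.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from (L2) and Proposition~\ref{prop:delay}. In both structures an
RI real lies strictly above its even half. So the computable degree is the only
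minimal element, and the spine is its upper cone. By
Theorem~\ref{thm:dichotomy}, two RI degrees are $\sim$-equivalent exactly when
they are comparable and the interval between them is a chain. Lastly, $\cls U^*$
is the least spine element above $\cls U$.
\end{proof}

\section{Reconstruction from fifteen traces}
\label{sec:reconstruction}

\begin{definition}[Test channels]
\label{def:tests}
A \emph{test channel} has as its schedule a residue class modulo $3$, and predicts
$Y(m)$ by one of the five rules
\[
0,\quad Y(m-1),\quad Y(m-2),\quad Y(m-1)Y(m-2),\quad Y(m-1)Y(m-2)+Y(m-2),
\]
where $Y(-1)=Y(-2)=0$. The fifteen outputs are the \emph{test traces} of $Y$. The
three with predictor $0$ are its \emph{columns}.
\end{definition}

\begin{theorem}[Reconstruction]
\label{thm:reconstruction}
Let $K\subseteq2^\omega$ be a Borel set of positive measure, and let
$F:K\to2^\omega$ be Borel with $F_*(\lambda\res K)\ll\lambda$. Suppose that for
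every test channel $T$ there are a channel $T'$ and Borel maps
$\alpha_T,\beta_T:2^\omega\to2^\omega$ such that, for all $X\in K$,
\begin{equation}
\label{eq:corr}
        T(F(X))=\alpha_T(T'(X)),\qquad T'(X)=\beta_T(T(F(X))).
\end{equation}
Then there are $k\geq0$ and a channel $C$ such that $\sigma^kF(X)=C(X)$ on a
subset of $K$ of positive measure. The predictor and schedule of $C$ can be chosen
primitive recursive in those of the fifteen channels $T'$.
\end{theorem}

No computability is assumed of $F$, $\alpha_T$, or $\beta_T$. The proof occupies
the rest of this section.

\subsection{Localization}

Fix a rational $\eps>0$. Every constant implied by $O(\cdot)$ below is absolute.
In particular, it does not depend on the indices $m$ and $n$. Only finitely many
such constants occur, and $\eps$ is chosen small in terms of them.

By Lebesgue differentiation there is a string $\eta$, of length $M$ say, such that
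$K_0=K\cap F^{-1}[\eta]$ has positive measure and the image of
$\lambda(\cdot\mid K_0)$ under $F$ is within $\eps/2$ of
$\lambda(\cdot\mid[\eta])$ in total variation. Choose a clopen set $J$ such that
$\lambda(\cdot\mid J)$ is within $\eps/2$ of $\lambda(\cdot\mid K_0)$. Two maximal
couplings now give a probability space $\Omega$, random reals $X$ and $Y$ on it,
and an event $\Omega_0$ such that
\[
\begin{gathered}
X\text{ is uniform on }J,\qquad Y\text{ is uniform on }[\eta],\\
\Pr(\Omega_0)\geq1-\eps,\qquad X\in K\text{ and }Y=F(X)\text{ on }\Omega_0 .
\end{gathered}
\]
We write $T$ for $T(Y)$ and $T'$ for $T'(X)$. On $\Omega_0$, each of these two
random sequences determines the other.

Unless stated otherwise, functions are measurable with values in $[-1,1]$. We
write $\|\cdot\|$ for the $L^1$ norm and $f\approx g$ for $\|f-g\|=O(\eps)$, and we
put $\sgn0=1$. The four events specifying $(Y(M),Y(M+1))$ are called
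\emph{cells}. Choose $N$ so large that $J$ is a union of cylinders of length $N$
and each cell agrees, up to probability $2\eps$, with an event determined by
$X\res N$.

For $n\geq N$, let $E_n$ be conditional expectation given $X\res n$, and put
$\Delta_n=E_{n+1}-E_n$. Let $E_{T'}$ be conditional expectation given $T'$. These
operators have the following properties.
\begin{enumerate}[label=(E\arabic*)]
\item $\Delta_nf=(-1)^{X(n)}g(X\res n)$ for some function $g$. In particular,
$\Delta_nf\cdot\Delta_n\tilde f$ is a function of $X\res n$.
\item $E_n$ commutes with $E_{T'}$. If $n$ is not in the schedule of $T'$, then
$E_{T'}\Delta_n=0$.
\item If $f$ is a function of $T$, then $E_{T'}f\approx f$, and $E_nf\approx g$
for some function $g$ of $T$.
\item If $\rho$ is constant on cells, then $E_n(\rho f)\approx\rho E_nf$.
\end{enumerate}
Property (E1) holds because $X(n)$ is fair and independent of $X\res n$. For (E2),
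the entries of $T'$ scheduled before $n$ are functions of $X\res n$, while the
remaining entries are jointly independent of $X\res n$. So both compositions are
conditional expectation given the former entries. Property (E3) follows from (E2)
by exchanging $T$ and $T'$ on $\Omega_0$, and (E4) follows from the choice of $N$.

\subsection{Common information and error correction}

Put $\chi_m=(-1)^{Y(m)}$. For a given $m>M$ we use the following notation,
suppressing its dependence on $m$:
\[
\xi_1=\chi_m,\qquad \xi_2=\chi_{m+1},\qquad
\xi_3=(-1)^{Y(m+1)+Y(m)Y(m-1)} .
\]
Thus
\begin{equation}
\label{eq:quadratic}
        \xi_2\xi_3=\max(\chi_m,\chi_{m-1}).
\end{equation}
Let $Z$ be the column containing $Y(m-1)$. For $i=1,2,3$, each of $\xi_i$ and
$\xi_i\chi_{m-1}$ is the sign of an entry of a test trace. Call these traces $A_i$
and $V_i$, respectively. Then $V_i$ is obtained by adding to each entry of $A_i$
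the entry of $Z$ that precedes it by one position (if $i=1$) or by two positions
(if $i=2,3$). Note that $A_1$, $A_2$, and $Z$ are the three columns.

\begin{lemma}[Common information]
\label{lem:common}
For each $i$ there is a random bit $c_i$, constant on cells and determined by each
of $A_i$ and $V_i$, with the following properties.
\begin{enumerate}
\item If $f$ is a function of $A_i$, $g$ is a function of $V_i$, and $f\approx g$,
then $f\approx\rho$ for some function $\rho$ of $c_i$.
\item The joint laws of $(A_i,Z)$ and of $(A_i,V_i)$ are each at most twice the
product of their marginals.
\end{enumerate}
\end{lemma}

\begin{proof}
The entries of $A_i$ and $Z$ at positions $\geq M$ are prediction errors at
distinct times, so they are independent fair bits. The other entries are constant.
At most one random entry of $A_i$ is paired with a constant, and its position is
$M$ or $M+1$. Let $c_i$ be this entry, or $0$ if there is none. Every other random
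entry of $A_i$ is masked in $V_i$ by its own random entry of $Z$. Hence $A_i$ and
$V_i$ are independent given $c_i$. This proves (ii). For (i), take
$\rho=\Ex[g\mid A_i]=\Ex[g\mid c_i]$.
\end{proof}

The next lemma turns approximations with a fixed constant error into exact values
on an event that does not depend on $m$. It is the reason that errors do not
accumulate in the inductions below.

\begin{lemma}[Error correction]
\label{lem:correction}
There is an event $\Omega_1\subseteq\Omega_0$ with $\Pr(\Omega_1)\geq1-34\eps$
such that the following holds for every $m>M$. Let $D$ be an event determined by
$c_1$, let $u$ be a function of $Z'$, and let $v$ be a function of $V_1'$. If
\[
\|u-\chi_{m-1}\|\leq\tfrac1{20}
\qquad\text{and}\qquad
\|v-\ind_D\chi_{m-1}\chi_m\|\leq\tfrac1{20},
\]
then $\chi_m\,E_{A_1'}(uv)>0$ almost surely on $\Omega_1\cap D$.
\end{lemma}

\begin{proof}
Let $W$ be a column. The laws $\mu$ of $W'$ and $\nu$ of $\beta_W(W)$ are within
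$\eps$ in total variation. A Hahn decomposition of $\nu-2\mu$ gives a Borel set
$S_W$ such that $\nu\leq2\mu$ on subsets of $S_W$ and $\mu(S_W)\geq1-\eps$. Let
$h\geq0$ be any bounded function of $Z$ or of $V_1$, for an index $m$ with
$A_1=W$. By Lemma~\ref{lem:common}(ii), for every Borel $S\subseteq S_W$,
\[
\Ex[h\ind_{\Omega_0};\,W'\in S]
\leq\Ex[h;\,\beta_W(W)\in S]
\leq2\,\Ex[h]\,\nu(S)
\leq4\,\Ex[h]\,\mu(S).
\]
Therefore $E_{W'}(h\ind_{\Omega_0})\leq4\,\Ex[h]$ almost surely on $\{W'\in S_W\}$.

Let $\Omega_1$ be the part of $\Omega_0$ on which, for all three columns,
$W'\in S_W$ and $\Pr(\Omega\setminus\Omega_0\mid W')\leq1/10$. By Markov's
inequality its complement has probability at most $\eps+3(\eps+10\eps)=34\eps$.

Now let $m,D,u,v$ be given and put $W=A_1$. Using $\alpha_W$, choose a function
$\varphi$ of $W'$ that equals $\ind_D\chi_m$ on $\Omega_0$. Put
\[
h_1=\bigl|u(\beta_Z(Z))-\chi_{m-1}\bigr|,\qquad
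h_2=\bigl|v(\beta_{V_1}(V_1))-\ind_D\chi_{m-1}\chi_m\bigr| .
\]
These depend only on $Z$ and on $V_1$, respectively, and each has mean at most
$1/20+2\eps$. On $\Omega_0$ we have $|uv-\varphi|\leq h_1+h_2$, and elsewhere
$|uv-\varphi|\leq2$. Hence, almost surely on $\Omega_1$,
\[
\bigl|E_{W'}(uv)-\varphi\bigr|
\leq\tfrac15+8\bigl(\tfrac1{20}+2\eps\bigr)<1 .
\qedhere
\]
\end{proof}

\subsection{Recovering the schedule}

\begin{lemma}[Arrival times]
\label{lem:times}
Fix a cell $B_0$. There are $m_0\geq M+3$ and a strictly increasing sequence of
times $t(m)\geq N$, for $m>m_0$, such that for every $m>m_0$:
\begin{enumerate}
\item $E_{t(m)}\chi_j\approx\chi_j$ whenever $M<j<m$;
\item $\Delta_{t(m)}\chi_m\approx\ind_D\chi_m$ for some event $D\supseteq B_0$
determined by $c_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Say that $\chi_m$ is \emph{known at $n$} if $\|E_n\chi_m-\chi_m\|\leq1/100$. This
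norm equals $1-\Ex[(E_n\chi_m)^2]$. It is nonincreasing in $n$, and its limit is
$O(\eps)$ because $Y=F(X)$ on $\Omega_0$. For fixed $n$ it tends to $1$ as
$m\to\infty$, because the $\chi_m$ with $m\geq M$ are orthonormal and $E_n$ has
finite rank. Let $n(m)$ be the least $n\geq N$ at which $\chi_M,\dots,\chi_m$ are
all known. Then $n(m)$ is finite, nondecreasing, and unbounded.

\smallskip\noindent
\emph{Step 1: known bits have error $O(\eps)$.}
Let $m>M$ and $n\geq n(m)$. Put
\[
u=E_nE_{Z'}\chi_{m-1},\qquad v=E_nE_{V_1'}(\chi_{m-1}\chi_m).
\]
By (E2), these are functions of $Z'$ and of $V_1'$. The product $\chi_{m-1}\chi_m$
is within $2/100$ of a function of $X\res n$, hence within $4/100$ of its image
under $E_n$. By (E3), Lemma~\ref{lem:correction} applies with $D=\Omega$. Since
$E_{A_1'}(uv)$ is a function of $X\res n$, we obtain
\begin{equation}
\label{eq:reset}
        E_n\chi_m\approx\chi_m\qquad(m>M,\ n\geq n(m)).
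\end{equation}

\smallskip\noindent
\emph{Step 2: on each cell, each $\xi_i$ is either determined or unbiased.}
From now on let $m\geq M+3$ and $n\geq n(m-1)$. By \eqref{eq:reset}, the factor
$\chi_{m-1}$ can be moved through $E_n$ up to $\approx$. Thus
\[
        \xi_i\,E_n\xi_i\approx(\xi_i\chi_{m-1})\,E_n(\xi_i\chi_{m-1}).
\]
By (E3), the left side is approximately a function of $A_i$ and the right side is
approximately a function of $V_i$. Lemma~\ref{lem:common}(i) gives
$E_n\xi_i\approx\rho\,\xi_i$ for a function $\rho$ of $c_i$. Applying $E_n$ again
and using (E4), we get $\rho\approx\rho^2$. So there is an event $D_n^i$,
determined by $c_i$, with
\[
        E_n\xi_i\approx\ind_{D_n^i}\,\xi_i .
\]
Since cells have probability $1/4$, this union of cells is unique. A cell $B$ lies
in $D_n^i$ exactly when $\ind_B\xi_i$ is approximately a function of $X\res n$.
Hence $D_n^i\subseteq D_{n+1}^i$.

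\smallskip\noindent
\emph{Step 3: $D_{n+1}^2\subseteq D_n^1$.}
We use the following observation. If $\ind_Bf$ is approximately a function of
$X\res n$ and $\ind_BE_ng\approx0$, then $\Ex[\ind_Bfg]=O(\eps)$.

By \eqref{eq:quadratic}, every cell $B$ satisfies
\[
\Ex[\xi_2\xi_3\mid B]=\tfrac12,\qquad \Ex[\xi_1\xi_2\xi_3\mid B]=\tfrac12 .
\]
The first equation and the observation show that $D_n^2=D_n^3$, and likewise at
$n+1$. Let $B\subseteq D_{n+1}^2$ be a cell. If $B\subseteq D_n^2$, then
$\ind_B\xi_2\xi_3\approx\ind_B\,E_n\xi_2\,E_n\xi_3$. Otherwise
$\ind_B\xi_2\xi_3\approx\ind_B\,\Delta_n\xi_2\,\Delta_n\xi_3$. In both cases, by
(E1) and the choice of $N$, the function $\ind_B\xi_2\xi_3$ is approximately a
function of $X\res n$. The second equation and the observation now give
$B\subseteq D_n^1$.

\smallskip\noindent
\emph{Step 4: the times.}
Suppose that $n(m-1)<n(m)$, and put $n=n(m)-1$. Then $\chi_m$ is not known at $n$,
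so $D_n^1\neq\Omega$. The events $D_{n+1}^2\subseteq D_n^1$ are determined by
different columns, so they are independent. This forces $D_{n+1}^2=\varnothing$.
That is, $E_{n(m)}\chi_{m+1}\approx0$, and in particular $n(m)<n(m+1)$.

Choose $m_0\geq M+3$ with $n(m_0-1)<n(m_0)$. By induction,
$E_{n(m-1)}\chi_m\approx0$ for all $m>m_0$. For such $m$, the event $D_n^1$
therefore grows from $\varnothing$ to $\Omega$ as $n$ goes from $n(m-1)$ to
$n(m)$. Let $t(m)$ be the $n$ for which $D=D_{n+1}^1\setminus D_n^1$ contains
$B_0$. Then (ii) holds. Since $n(m-1)\leq t(m)<n(m)$, the times increase strictly,
and (i) follows from \eqref{eq:reset}.
\end{proof}

\subsection{Recovering the predictor}

A \emph{table for $T'$} is a $\pm1$-valued function of finitely many entries of
$T'$. Since $X$ is uniform on the clopen set $J$, probabilities involving finitely
many tables are finite averages that can be computed exactly. By (E2), the same is
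true of their images under $E_n$, $\Delta_n$, and $E_{T'}$.

\begin{lemma}[Effective decoding]
\label{lem:decode}
There is a computable sequence $(f_m)_{m\geq m_0}$ such that
$\Pr(f_m\neq\chi_m)\leq34\eps$ and $f_m$ is a table for $W'$, where $W$ is the
column containing $Y(m)$. The search that produces $f_m$ from $f_{m-1}$ examines
only tables depending on $X\res t(m+2)$.
\end{lemma}

\begin{proof}
A suitable $f_{m_0}$ exists by \eqref{eq:corr}, and we build it into the program.
Suppose that $f_{m-1}$ is given. Consider tables $p_i$ for $A_i'$ and $q_i$ for
$V_i'$, and the equations
\begin{equation}
\label{eq:tests}
q_i=p_if_{m-1}\quad(i=1,2,3),\qquad p_2p_3=\max(p_1,f_{m-1}).
\end{equation}
Put $n=t(m+2)$. By Lemma~\ref{lem:times}(i) and (E3), the tables
$\sgn E_{A_i'}E_n\xi_i$ and $\sgn E_{V_i'}E_n(\xi_i\chi_{m-1})$ approximate $\xi_i$
and $\xi_i\chi_{m-1}$. They therefore satisfy \eqref{eq:tests} with probability at
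least $1-L\eps$, for an absolute integer $L$. Search, in order of the length of
the prefix of $X$ that is used, for any six tables with this property.

For the tables found, $p_i\xi_i\approx q_i\xi_i\chi_{m-1}$. The two sides are
approximately functions of $A_i$ and of $V_i$. By Lemma~\ref{lem:common}(i),
$p_i\approx e_i\xi_i$ for a $\pm1$-valued function $e_i$ that is constant on
cells. The last equation of \eqref{eq:tests} becomes
\[
e_2e_3\max(\chi_m,\chi_{m-1})\approx\max(e_1\chi_m,\chi_{m-1}).
\]
Now $\max(-\chi_m,\chi_{m-1})=\chi_{m-1}\max(\chi_m,\chi_{m-1})$. So on a cell
with $e_1=-1$, the fair sign $\chi_{m-1}$ would be approximately constant. This is
impossible, and thus $e_1=1$. Consequently $q_1\approx\chi_{m-1}\chi_m$. Put
\[
        f_m=\sgn E_{A_1'}(f_{m-1}q_1).
\]
By Lemma~\ref{lem:correction}, $f_m=\chi_m$ almost surely on $\Omega_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reconstruction}]
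Let $m>m_0$, and take $t=t(m)$ and $D$ from Lemma~\ref{lem:times}. Put
\[
        u=E_tf_{m-1},\qquad v=\Delta_tE_{V_1'}(f_{m-1}f_m).
\]
These are functions of $Z'$ and of $V_1'$. By Lemma~\ref{lem:times},
$u\approx\chi_{m-1}$ and
$v\approx\chi_{m-1}\Delta_t\chi_m\approx\ind_D\chi_{m-1}\chi_m$. Also
$uv=\Delta_t(uv)$, so (E1) and (E2) give
\[
        E_{A_1'}(uv)=(-1)^{X(t)}g_m(X\res t)
\]
for a rational-valued function $g_m$. Define a predictor by $P(\tau)=1$ if
$|\tau|=t(m)$ for some $m>m_0$, $[\tau]\subseteq J$, and $g_m(\tau)<0$, and by
$P(\tau)=0$ otherwise. By Lemma~\ref{lem:correction}, almost surely on
$\Omega_1\cap B_0$,
\begin{equation}
\label{eq:exact}
        F(X)(m)=Y(m)=X(t(m))+P(X\res t(m))\qquad\text{for all }m>m_0 .
\end{equation}
This event has probability at least $1/4-34\eps>0$. So $F$ is given by the right
side of \eqref{eq:exact} on a subset of $K$ of positive measure.

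It remains to show that $t$ and $P$ are effective. Fix a column $W$, and let $m$
range over its positions above $m_0$. The function $E_{W'}(uv)$ is not zero, so by
(E2) each $t(m)$ lies in the schedule of $W'$. Suppose that this schedule contains
infinitely many other times $\geq N$. The entries of $W'$ at these other times and
the bits $X(t(m))+P(X\res t(m))$ are prediction errors at distinct times. They are
therefore independent fair bits. But on $\Omega_1\cap B_0$, by \eqref{eq:corr} and
\eqref{eq:exact}, the first family is one of finitely many Borel functions of the
second. That has probability zero, a contradiction.

Hence, on each residue class, $t$ eventually coincides with the schedule of $W'$
up to a constant shift of the index. So $t$ is primitive recursive in the given
schedules. The searches in Lemma~\ref{lem:decode} are then bounded, and $f_m$,
$g_m$, and $P$ are primitive recursive in the channels $T'$.
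\end{proof}

\section{Innovation spectra of random sources}
\label{sec:spectrum}

\begin{theorem}[The spectrum determines the causal order]
\label{thm:spectrum}
Let $X$ be weakly $2$-random and let $Y$ be Martin-L\"of random. The following are
equivalent:
\begin{enumerate}
\item $Y\lesssim X$;
\item $\Spec(Y)\subseteq\Spec(X)$;
\item every test trace of $Y$ is Turing equivalent to a trace of $X$.
\end{enumerate}
Moreover, $\Spec(Y)=\Spec(X)$ if and only if $Y\eqsir\sigma^kX$ for some
$k\in\mathbb Z$.
\end{theorem}

\begin{proof}
Under (i), every trace of $Y$ has a tail that is a trace of $X$. This gives (ii),
and (ii) clearly implies (iii).

Assume (iii). Fix channels $T'$ and Turing functionals $\alpha_T,\beta_T$
witnessing $T(Y)\equiv_TT'(X)$. Interleaving the three computed columns gives a
Turing functional $F$ with $F(X)=Y$. As in \cite{MY}, the sets
\[
\mathcal V_c=\bigcup\bigl\{[\tau]:
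\lambda\{R:F(R)\text{ extends }\tau\}>2^{c-|\tau|}\bigr\}
\]
form a Martin-L\"of test. Indeed, they are uniformly effectively open, and summing
over minimal $\tau$ gives $\lambda(\mathcal V_c)\leq2^{-c}$. Fix $c$ with
$Y\notin\mathcal V_c$.

The channels that are primitive recursive in the $T'$ form a uniformly computable
sequence $C_0,C_1,\dots$. Let $K$ be the set of all $R$ such that $F(R)$ is total
and outside $\mathcal V_c$, all the equations \eqref{eq:corr} hold at $R$, and
$\sigma^kF(R)\neq C_j(R)$ for all $j$ and $k$. This is a $\Pi^0_2$ class, and
$F_*(\lambda\res K)\leq2^c\lambda$. Extend the partial functionals to total Borel
maps. Theorem~\ref{thm:reconstruction} then shows that $K$ is null. So $X\notin K$,
and only the last condition can fail at $X$. This proves (i).

If the spectra are equal, then $Y\lesssim X$ and $Y\equiv_TX$. By (L3),
$Y\sim X$, so $Y$ is SIR equivalent to a shift of $X$. The converse follows as in
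the first step.
\end{proof}

\begin{remark}[The quadratic tests are needed]
Let $X$ be weakly $2$-random, and obtain $Y$ by exchanging the coordinates $3k$
and $3k+1$ for every $k$. The nine linear test traces of $Y$ are traces of $X$.
However, $Y\not\lesssim X$, since by Lemma~\ref{lem:unique} a schedule of $Y$
would have to reverse each late exchanged pair. So one of the six quadratic test
traces of $Y$ has its degree outside $\Spec(X)$.
\end{remark}

\begin{theorem}[Arbitrary countable recodings]
\label{thm:borel}
For every countable Borel equivalence relation $\mathsf E$ on $2^\omega$ there is
a conull Borel set $\mathcal G_{\mathsf E}$ with the following property. If
$X,Y\in\mathcal G_{\mathsf E}$ and every test trace of $Y$ is
$\mathsf E$-equivalent to a trace of $X$, then $Y\lesssim X$.
\end{theorem}

\begin{proof}
By the Feldman--Moore theorem \cite{FM}, $\mathsf E$ is the orbit relation of a
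countable group of Borel bijections. Consider one of the countably many choices of
fifteen channels $T'$ and fifteen group elements $\alpha_T$, and put
$\beta_T=\alpha_T^{-1}$. Let $F(X)$ be the real whose columns are given by
\eqref{eq:corr}. Let $K$ be the Borel set on which all of \eqref{eq:corr} holds
and $F(X)\not\lesssim X$.

Choose a Borel null set $S$ carrying the singular part of $F_*(\lambda\res K)$.
By Theorem~\ref{thm:reconstruction}, the set $K\setminus F^{-1}(S)$ is null. Let
$\mathcal G_{\mathsf E}$ omit both $S$ and $K\setminus F^{-1}(S)$, for every
choice. A counterexample $(X,Y)$ has $X\in K$ and $Y=F(X)$ for some choice, so one
of $X$ and $Y$ has been omitted.
\end{proof}

\section{Generic presentations and the RI region}
\label{sec:generic}

Call a real \emph{generic relative to $Y$} if it belongs to every comeager set
that is arithmetical in $Y$. We omit $Y$ when it is computable. If such a real
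lies in a $\Pi^0_1(Y)$ class, then so does one of its neighborhoods. For generic
sources and truth-table degrees, reconstruction needs no genericity or randomness
assumption on the second real.

\begin{lemma}[Generic reconstruction]
\label{lem:generic}
Let $G$ be generic and $U\equiv_{tt}G$. If every trace of $U$ is truth-table
equivalent to a trace of $G$, then $U\sim G$.
\end{lemma}

\begin{proof}
Write $U=\Phi(G)$ and $G=\Psi(U)$ with $\Phi$ and $\Psi$ total. By genericity,
$\Psi\Phi$ is the identity on a cylinder containing $G$. We work inside this
cylinder, where $\Phi$ is injective. For $p:2^m\to\{0,1\}$ put
\[
        f_{m,p}(X)=\Phi(X)(m)+p(\Phi(X)\res m).
\]
Call a function \emph{$n$-free} if it is nonconstant on every cylinder of length
$n$. Call it \emph{fresh on $[\tau]$} if there it has the form $X(t)+q(X\res t)$
for some time $t\geq|\tau|$. For the functions $f_{m,p}$, both properties are
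decidable. Call $\tau$ \emph{good} if, for some $n\geq|\tau|$, every $n$-free
$f_{m,p}$ with $m\geq n$ is fresh on $[\tau]$.

We claim that some prefix of $G$ is good. Otherwise, by genericity, some prefix of
$G$ has no good extension. List its extensions effectively as
$\rho_0,\rho_1,\dots$, each infinitely often. Given $n_j\geq|\rho_j|$, search for
$f_j=f_{m_j,p_j}$ with $m_j\geq n_j$ that is $n_j$-free and not fresh on
$[\rho_j]$. Then choose $n_{j+1}$ larger than $m_j$, $|\rho_{j+1}|$, and the use of
$f_j$. Put $H(X)=(f_j(X))_{j\in\omega}$.

The real $H(G)$ is a trace of $U$, so it is truth-table equivalent to $C(G)$ for
some channel $C$. By genericity the two reductions work throughout a cylinder
$[\rho]$ on our list. Thus $H$ and $C$ have the same fibers on $[\rho]$. Let
$n_j\geq|\rho|$. By freeness, $H$ maps a cylinder of length $n_j$ onto the cylinder
given by the values of $f_0,\dots,f_{j-1}$. Likewise $C$ maps it onto the cylinder
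given by the entries scheduled before $n_j$. Two such subcylinders of $[\rho]$ meet
a common fiber exactly when they have the same image. Hence $f_0,\dots,f_{j-1}$
and the entries of $C$ before $n_j$ induce the same partition of $[\rho]$.

From $j$ to $j+1$, each part of this partition splits in exactly two. So $C$ has
exactly one scheduled time in $[n_j,n_{j+1})$, and on $[\rho]$ the function $f_j$
differs from that entry by a function of $X\res n_j$. Thus $f_j$ is fresh on
$[\rho]$ for all large $j$. This fails when $\rho_j=\rho$, and the claim follows.

Let $\tau$ be a good prefix of $G$, with witness $n$. By compactness and
injectivity, $\Phi(X)\res m$ determines $X\res(n+2)$ for all large $m\geq n$. For
such $m$, each set $S_\eta=\{X:\Phi(X)\res m=\eta\}$ lies in a cylinder of length
$n+2$. So each cylinder of length $n$ contains at least four nonempty sets
$S_\eta$. Choose $p$ so that, within each cylinder of length $n$, the function
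$f_{m,p}$ attains each value in at least two of these sets.

Changing $p$ at a single $\eta$ preserves $n$-freeness. Therefore $f_{m,p}$ and
$f_{m,p}+\ind_{S_\eta}$ are both fresh on $[\tau]$. They differ on at most a
quarter of $[\tau]$, whereas functions fresh at different times differ on exactly
half. So they are fresh at the same time $t(m)$, and $\ind_{S_\eta}$ is a function
of $X\res t(m)$ on $[\tau]$.

It follows that, on $[\tau]$, the string $\Phi(X)\res m$ is a function of
$X\res t(m)$ and the bit $\Phi(X)(m)$ is fresh at $t(m)$. In particular
$t(m)<t(m+1)$. The times and the predictor can be read from the truth tables of
$\Phi$, so $U\lesssim G$. If $t$ omitted arbitrarily late times, we could flip $X$
at one of them and adjust the later scheduled bits without changing $\Phi(X)$.
Since $\Phi$ is injective, the delay is finite, and $U\sim G$.
\end{proof}

Jockusch and Posner \cite{JP} showed that generic Turing degrees generate all
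degrees under joins and meets. Here joins of pairs can fail, but three
overlapping traces suffice.

\begin{lemma}[Generic classes generate the RI region]
\label{lem:generate}
Let $Y\in\RI$ and let $(a_0,b_0,a_1,b_1)$ be generic relative to $Y$. For $i=0,1$,
put $c_i=Y+a_i+b_i$, and let $X_i$ be the real with columns $a_i,b_i,c_i$, in this
order. Then $a_i\oplus b_i$, $a_i\oplus c_i$, and $b_i\oplus c_i$ are generic, and
$\cls{X_i}$ is the least RI class above their three classes. Moreover, $\cls Y$ is
the meet of $\cls{X_0}$ and $\cls{X_1}$ in $\Qsir$.
\end{lemma}

\begin{proof}
Each of the three reals is the image of $(a_i,b_i)$ under a $Y$-computable
homeomorphism, so it is generic. Each is a trace of $X_i$. Suppose that all three
are $\lesssim X\in\RI$. By Lemma~\ref{lem:unique}, the schedules $r,s,t$ of
$a_i,b_i,c_i$ in $X$ satisfy $r_k<s_k<t_k<r_{k+1}$ for all large $k$. Hence
$X_i\lesssim X$.

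By (L1), $X_i$ is SIR equivalent to the real $X_i^\circ$ with columns $a_i,b_i,Y$.
In particular $Y\lesssim X_i$. Suppose that a channel has the same output $H$ on
all reals with columns $a,b,Y$, as $(a,b)$ ranges over a basic open set. Then its
schedule contains only finitely many positions of the first two columns, since
flipping a late scheduled bit there would change the output. Substituting a
computable pair $(a,b)$ shows that $H\lesssim Y$.

If $0^\omega$ were a trace of $X_i^\circ$, genericity would put us in this
situation with $H=0^\omega$, contrary to $Y\in\RI$. So $X_i\in\RI$. If $H$ is a
trace of both $X_0^\circ$ and $X_1^\circ$, then by genericity the two outputs agree
on a product of neighborhoods of $(a_0,b_0)$ and $(a_1,b_1)$. The first output is
therefore constant there, and $H\lesssim Y$. Every common lower bound in $\Qsir$
has such a representative $H$.
\end{proof}

\section{Application: automorphisms and definability}
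\label{sec:global}

We use two results on the truth-table degrees.
\begin{enumerate}[label=(T\arabic*)]
\item Every countable lattice with least and greatest elements is isomorphic to an
initial segment $[\mathbf0,\mathbf l]$ of $\Dtt$ \cite[Theorem~4.4]{KH09}. We need
only the distributive case; see also \cite{NS}.
\item If an automorphism $\pi$ of $\Dtt$ satisfies
$\pi(\deg_{tt}Y)=\deg_{tt}F(Y)$ for all $Y$, with $F$ Baire measurable, then
$\pi$ is the identity \cite[Corollary~1.2]{KH26}.
\end{enumerate}
In this section the symbols $\vee$ and $\wedge$ refer to the spine.

\subsection{Coding arithmetic on the spine}

The coding is that of Nerode and Shore \cite{NS}. We need a version of Spector's
exact pair construction \cite{Spector} with a uniform bound.

\begin{lemma}[Bounded exact pairs]
\label{lem:exact}
For every sequence of reals $(M_n)$ there is a real $A\geq_{tt}\bigoplus_nM_n$
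with the following property. For every $Y\subseteq\omega$ there are
$P_Y,Q_Y\leq_{tt}Y\oplus A$ whose common truth-table lower bounds are exactly the
reals truth-table reducible to a finite join of the $M_n$ with $n\in Y$.
\end{lemma}

\begin{proof}
We choose finite strings $p_n,q_n$ that do not depend on $Y$. The real $P_Y$ is an
infinite join whose $n$th component is $p_n$ followed by $M_n$ if $n\in Y$, and
$p_n$ followed by zeros otherwise. The real $Q_Y$ is defined in the same way from
$q_n$. Let $A$ code all the $M_n$, $p_n$, and $q_n$.

At stage $e$, the strings with $n<e$ are final, and finitely many bits of the
others have been chosen. Consider in turn the $2^e$ values of $Y\res e$, each of
which determines the first $e$ components. If some finite extension of the strings
with $n\geq e$ forces the $e$th pair of truth-table functionals to disagree on
$P_Y$ and $Q_Y$, make that extension. After treating all values, declare $p_e$ and
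$q_e$ final.

Suppose that the $e$th pair has a common output $H$ on $P_Y$ and $Q_Y$. Then no
extension was available when $Y\res e$ was treated. So the first functional still
outputs $H$ if the components $n\geq e$ are replaced by the strings chosen at that
moment, followed by zeros. Thus $H$ is truth-table reducible to the first $e$
components. The converse inclusion is clear.
\end{proof}

Fix a countable graph in which a copy of $(\omega,+,\times)$ is definable on a set
of vertices. Its finite subgraphs, with a greatest element added, form a
distributive lattice. The vertices are the atoms, and two of them are adjacent
exactly when they lie below a common join-irreducible element other than the top.
So fixed formulas define arithmetic in this lattice.

Call a spine degree $\mathbf l$ a \emph{frame} if $[\mathbf0,\mathbf l]$ is a
distributive lattice in which these formulas define a standard model of
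arithmetic, on atoms $\mathbf m_0,\mathbf m_1,\dots$. Frames exist by (T1). A pair
of spine degrees $\mathbf p,\mathbf q$ \emph{codes} the set
$\{n:\mathbf m_n\leq\mathbf p,\mathbf q\}$. In a distributive lattice, an atom
below a finite join of atoms is one of them. By Lemma~\ref{lem:exact}, every set
of atoms of a distributive initial segment is therefore picked out by some pair.
Hence second-order induction can be expressed, and being a frame is a first-order
property. Each frame interprets full second-order arithmetic. When we call a
relation between reals and elements of $\Qsir$ definable, the reals are understood
to be given by codes.

\subsection{Naming the degrees}

\begin{proposition}[Naming with parameters]
\label{prop:naming}
There is one formula which, for every frame and suitable further parameters,
defines the map $Y\mapsto\cls Y$ in $\Qsir$.
\end{proposition}

\begin{proof}
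\emph{Step 1: naming up to a countable equivalence relation.}
Apply Lemma~\ref{lem:exact} to representatives of the $\mathbf m_n$, obtaining
$A$. Let $U\mathrel{\mathsf E}Y$ mean that $U\oplus A$ and $Y\oplus A$ are
arithmetical in each other. This is a countable Borel equivalence relation.

Every set coded by a pair below $\deg_{tt}(U\oplus A)$ is arithmetical in
$U\oplus A$. By Lemma~\ref{lem:exact}, $U\oplus A$ is itself such a set. Say that
$\mathbf u\in\Qsir$ \emph{matches} $Y$ if all sets coded below
$\mathbf u^*\vee\deg_{tt}(A)$ are arithmetical in $Y\oplus A$, and $Y\oplus A$ is
arithmetical in one of them. This relation is definable from the frame,
$\deg_{tt}(A)$, and a code for $A$. The class $\cls U$ matches $Y$ exactly when
$U\mathrel{\mathsf E}Y$.

\smallskip\noindent
\emph{Step 2: a random parameter removes the ambiguity.}
Let $\mathcal G_{\mathsf E}$ be given by Theorem~\ref{thm:borel}. Call $(Z,R)$
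\emph{typical} if $Z\oplus R\in\mathcal G_{\mathsf E}$ and the real
\[
        V(k)=Z(s_k)+U(k)
\]
lies in $\mathcal G_{\mathsf E}$ for every $U\mathrel{\mathsf E}R$ and every
computable strictly increasing $s$. For fixed $R$ there are countably many pairs
$(U,s)$, and each $V$ is uniformly distributed as a function of $Z$. By Fubini's
theorem, almost every pair is typical.

Call $\mathbf u$ a \emph{candidate} for $(Z,R)$ if it matches $R$ and there is
$\mathbf w\geq\mathbf u,\cls Z$ such that every $\mathbf v\leq\mathbf w$ matches
some trace of $Z\oplus R$. We claim that, for typical $(Z,R)$,
\begin{equation}
\label{eq:max}
\deg_{tt}(Z\oplus R)=
\max\{\cls Z^*\vee\mathbf u^*:\mathbf u\text{ is a candidate for }(Z,R)\}.
\end{equation}
The class $\cls R$ is a candidate, with $\mathbf w=\cls{Z\oplus R}$. Conversely,
let $\cls U$ be a candidate, with $\mathbf w=\cls W$. Then $U\leq_{tt}W$ and
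$Z\lesssim W$. Choose a computable strictly increasing $s$ such that the time of
$Z(s_k)$ in $W$ is later than the use of $U(k)$. The corresponding real $V$
satisfies $V\lesssim W$, because $U(k)$ can be added to the prediction. So every
test trace of $V$ is $\mathsf E$-equivalent to a trace of $Z\oplus R$. By
Theorem~\ref{thm:borel}, $V\lesssim Z\oplus R$. Hence $U\leq_{tt}Z\oplus R$, which
proves \eqref{eq:max}.

\smallskip\noindent
\emph{Step 3: naming the spine.}
For every $Y$ and almost every $(R_0,R_1)$,
\begin{equation}
\label{eq:meet}
\deg_{tt}(Y)=\deg_{tt}(Y\oplus R_0)\wedge\deg_{tt}(Y\oplus R_1).
\end{equation}
This is the standard majority argument (see \cite{DH}). If one truth-table
functional computes $H$ from $Y\oplus R$ for a set of $R$ of positive measure,
then it does so on more than half of some cylinder. Taking the majority over each
truth table gives $H\leq_{tt}Y$. Apply this to the countably many
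$H\leq_{tt}Y\oplus R_0$.

By Fubini's theorem, fix $Z_0$ and $Z_1$ such that, for almost every $R$, both
pairs $(Z_i,R)$ are typical and
$\deg_{tt}(R)=\deg_{tt}(Z_0\oplus R)\wedge\deg_{tt}(Z_1\oplus R)$. Add the classes
$\cls{Z_i}$ and codes for the $Z_i$ to the parameters. By \eqref{eq:max}, there is
a definable partial map $\delta$ with $\delta(R)=\deg_{tt}(R)$ almost everywhere.
By \eqref{eq:meet}, for every $Y$, the degree $\deg_{tt}(Y)$ is the value taken for
almost all $(R_0,R_1)$ by
\begin{equation}
\label{eq:name}
\bigl(\delta(R_0)\vee\delta(R_0+Y)\bigr)\wedge
\bigl(\delta(R_1)\vee\delta(R_1+Y)\bigr).
\end{equation}
The quantifier ``for almost all'' is expressible in second-order arithmetic, by
quantifying over codes of null $G_\delta$ sets. So $Y\mapsto\deg_{tt}(Y)$ is
definable.

\smallskip\noindent
\emph{Step 4: naming the RI classes.}
If $Y\notin\RI$, then $\cls Y=\deg_{tt}(Y)$. If $G$ is generic, then by
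Lemma~\ref{lem:generic} the class $\cls G$ is the unique $\mathbf u$ such that
$\mathbf u^*=\deg_{tt}(G)$ and, for every $\mathbf v\leq\mathbf u$, the degree
$\mathbf v^*$ contains a trace of $G$. For arbitrary $Y\in\RI$,
Lemma~\ref{lem:generate} defines $\cls Y$ from six generic classes. Genericity and
membership in $\RI$ are definable in second-order arithmetic, so this completes
the definition.
\end{proof}

\begin{theorem}[The automorphism group]
\label{thm:aut}
The partial order $\Qsir$ is rigid. The automorphisms of $\Dsir$ are exactly the
maps that fix the spine pointwise and act on the RI region by
\[
\deg_{\mathrm{sir}}(X)\longmapsto
\deg_{\mathrm{sir}}\bigl(\sigma^{k(\cls X)}X\bigr),
\]
where $k$ is an arbitrary function from the $2^{\aleph_0}$ RI classes to
$\mathbb Z$.
\end{theorem}

\begin{proof}
Let $\pi$ be an automorphism of $\Qsir$. It preserves the spine and commutes with
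the map $\mathbf u\mapsto\mathbf u^*$. It carries a frame to a frame, and a code
for $Y$ to a code for $Y$. So if we apply $\pi$ to the parameters in
Proposition~\ref{prop:naming}, Steps 1--3 define the map
$Y\mapsto\pi(\deg_{tt}Y)$.

We check that this definition is Borel on representatives. With the new
parameters, ``$\cls U$ matches $Y$'' is a Borel relation of $(U,Y)$, since it
refers only to a fixed sequence of atoms and to the countably many reals
truth-table reducible to the join of $U$ with a fixed real. For each $Y$ it holds
for only countably many $U$, since the matching classes are the $\pi$-images of
the old ones. Every class quantified over in \eqref{eq:max} matches $R$ or a trace
of $Z\oplus R$, or lies below such a class. By the Lusin--Novikov theorem
\cite[18.10]{Kechris}, quantifying over these countable sets preserves Borel
relations. Joins and meets of truth-table degrees are arithmetical relations on
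representatives. The measure quantifier applied to \eqref{eq:name} also preserves
Borel relations \cite[17.25]{Kechris}. Hence
\[
        \{(Y,U):\deg_{tt}(U)=\pi(\deg_{tt}Y)\}
\]
is Borel. Its sections are countable and nonempty, so it contains the graph of a
total Borel function. By (T2), $\pi$ fixes the spine.

Now let $G$ be generic and $\pi\cls G=\cls U$. Since $\pi$ does not change
truth-table degrees, $U$ satisfies the hypotheses of Lemma~\ref{lem:generic}. So
$\pi$ fixes $\cls G$. By Lemma~\ref{lem:generate} it fixes every RI class. Thus
$\Qsir$ is rigid.

By Corollary~\ref{cor:decomposition}, an automorphism of $\Dsir$ induces one of
$\Qsir$. It therefore maps each class to itself, and acts by a translation on each
chain of type $\mathbb Z$. Conversely, any choice of translations preserves the
order, because comparisons between distinct classes depend only on the classes.
\end{proof}

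Following Slaman and Woodin \cite{SW}, we say that $\Qsir$ is \emph{biinterpretable
with second-order arithmetic without parameters} if the relation ``$\mathbf l$ is a
frame, $(\mathbf p,\mathbf q)$ codes a set $Y$ in it, and $\mathbf y=\cls Y$'' is
definable in $\Qsir$ without parameters.

\begin{theorem}[Biinterpretability and definability]
\label{thm:biint}
The structure $\Qsir$ is biinterpretable with second-order arithmetic without
parameters. A relation on $\Dsir$ that is invariant under shifting each argument
separately is first-order definable without parameters if and only if the
corresponding relation on reals is definable without parameters in second-order
arithmetic. Every subset of $\Dsir$ definable without parameters is shift
invariant.
\end{theorem}

\begin{proof}
Call a tuple of parameters \emph{correct} if it begins with a frame and the formula
of Proposition~\ref{prop:naming} defines from it a surjection
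$\nu:2^\omega\to\Qsir$ such that
\[
        \nu(Y)\leq\nu(X)\iff Y\lesssim X .
\]
Correctness is a first-order property, and every frame extends to a correct tuple.
For any correct tuple, $\cls Y\mapsto\nu(Y)$ is an automorphism of $\Qsir$. By
Theorem~\ref{thm:aut}, $\nu(Y)=\cls Y$. Quantifying over correct tuples therefore
removes the parameters.

It follows that every $\sim$-invariant relation definable in second-order
arithmetic is definable in $\Qsir$. It is then definable in $\Dsir$, because
$\sim$ is. The converse holds because $\lesir$ is arithmetical. Finally, the shift
is an automorphism of $\Dsir$, so it preserves every definable set.
\end{proof}

\begin{corollary}[Randomness is an order-theoretic property]
The set of Martin-L\"of random degrees is first-order definable in
$(\Dsir,\lesir)$ without parameters. So are the relations $Y\leq_TX$,
$Y\equiv_TX'$, and $\Spec(Y)\subseteq\Spec(X)$.
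\end{corollary}

\begin{proof}
Each is arithmetical and is invariant under $\sim$ in each argument.
\end{proof}

\section{Conclusion}

Among weakly $2$-random reals, the Turing degrees of the traces determine the
source up to a finite shift and SIR equivalence, and inclusion of spectra is
reducibility up to shift. The same ambiguity accounts for all the symmetry of the
full degree structure. Once shifts are factored out, the ordering defines every
relation on the degrees that second-order arithmetic can define.

The proof of Theorem~\ref{thm:spectrum} uses weak $2$-randomness to obtain a set
of positive measure on which the given reductions work. It uses the randomness of
$Y$ to make the image measure absolutely continuous. We do not know whether either
hypothesis can be weakened.

\begin{problem}[Weaker randomness hypotheses]
Does Theorem~\ref{thm:spectrum} hold for every Martin-L\"of random $X$? If $X$ is
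weakly $2$-random and $Y$ is an arbitrary real with $\Spec(Y)=\Spec(X)$, must $Y$
be Martin-L\"of random?
\end{problem}

\end{document}
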